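# Alignment Kernels with Arbitrary Gap Penalties: Discrete Masses and a Quantized Zipf Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Alignment kernels compare biological sequences by summing over all their pairwise alignments. Amin, Weinstein and Marks showed that with an affine gap penalty such a kernel has discrete masses (its Hilbert space contains every delta function) only on one side of a sharp threshold. They also noted that this guarantee competes with avoiding diagonal dominance. We ask whether these limitations belong to alignment or to the affine penalty. We first determine, for every gap penalty, exactly when the kernel has discrete masses. We then prove that discrete masses and heavy tails can coexist, but only if gap lengths follow a Zipf law with exponent $3/2,4/3,5/4,\dots$. Some penalties have no threshold at all, and their possible exponents form exactly the set $[-1,1]\cup\{1+1/m:m\ge2\}$. Finally, the affine threshold is unstable: a uniformly small change to the penalty removes it. We compute the stable thresholds that replace it.

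## 1 Introduction

Suppose a biologist is fitting a Gaussian process to binding measurements on antibody loops of many lengths. An alignment kernel is a natural choice, and it requires a penalty for each possible gap length. The default is affine: a gap of length $\ell$ costs $\Delta\mu+\mu\ell$.

The biologist wants two things from the kernel. It should have *discrete masses*, so that it can approximate any sequence-to-phenotype map. It should also have *heavy tails*, so that distant sequences still inform one another. Amin, Weinstein and Marks (2023), henceforth AWM, proved that the first property holds when $2\mu>\log\sigma$ and fails when $2\mu<\log\sigma$, where $\sigma$ is computed from the substitution matrix. They describe a trade-off between the two properties, and respond to it by mixing many alignment kernels together.

The affine penalty, however, is a computational convenience. Observed gap lengths are closer to a power law. Could a single alignment kernel, with a better gap penalty, have both properties?

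It can, but only in a narrow set of cases. Gaps of length $\ell$ must be weighted, up to an exponential factor and in an averaged sense, like $\ell^{-1-1/m}$ for an *integer* $m\ge2$. We do not assume a power law: both the law and its exponent are forced (Theorem 9).

The proof rests on an explicit formula for the delta functions, which extends AWM's criterion to all gap penalties (Theorem 3). The criterion has two further consequences. Simple penalties such as $\mu\ell+\log(1+\ell)$ give discrete masses for every $\mu$ and every substitution matrix, and we classify the exponents for which this can happen (Theorem 11). And every affine penalty can be made free of any threshold by changing each gap cost by less than $\epsilon$, for any $\epsilon>0$ (Theorem 12).

Section 2 fixes notation, Section 3 works through an example, and Section 4 discusses earlier work. Section 5 proves the criterion. Section 6 treats heavy tails, and Section 7 treats the removal and stability of thresholds. Section 8 discusses limitations. The longer proofs are in the appendices.

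## 2 Notation

Let $\mathcal B$ be a finite alphabet and $S=\cup_{L\ge0}\mathcal B^L$, with empty sequence $\emptyset$. A kernel $k$ on $S$ has reproducing kernel Hilbert space $\mathcal H_k$ and normalization $\hat k(X,Y)=k(X,Y)/\sqrt{k(X,X)k(Y,Y)}$. It *has discrete masses* if $\delta_X\in\mathcal H_k$ for all $X$. Throughout, $K$ is a strictly positive definite matrix indexed by $\mathcal B$, and $\sigma=\mathbf 1^TK^{-1}\mathbf 1$.

A *gap weight* is a function $g:\mathbb N\to[0,\infty)$ of at most exponential growth with $g(0)=1$. The gap penalty is $-\log g$. For $J=\{j_1<\dots<j_l\}\subset\{1,\dots,|X|\}$, let $X_J$ be the corresponding subsequence, and put
$$g(J)=\prod_{i=0}^lg(j_{i+1}-j_i-1),\qquad j_0=0,\quad j_{l+1}=|X|+1.$$

**Definition 1 (Alignment kernel).**
$$k(X,Y)=\sum_{l\ge0}\ \sum_{|J|=|J'|=l}g(J)\,g(J')\prod_{i=1}^lK_{X_{j_i}Y_{j'_i}}.$$

AWM's kernel is the case $g(\ell)=e^{-\Delta\mu-\mu\ell}$ for $\ell\ge1$. The *local* alignment kernel with parameter $\theta>0$ instead gives weight $\theta^\ell$ to a gap of length $\ell$ that touches an end of the sequence. AWM use $\theta=e^{-\mu}$, and Saigo et al. (2004) use $\theta=1$. Kernels are global unless stated otherwise.

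We attach to $g$ the series
$$\phi(y)=\sum_{\ell\ge0}g(\ell)\,y^{\ell+1}.$$
Let $R$ be its radius of convergence, let $\tau=\lim_{y\uparrow R}\phi(y)\in(0,\infty]$, and let $\psi$ be its compositional inverse at $0$. Since $\phi(y)\ge y$, finite $\tau$ implies finite $R$. For $|X|=n$ we write
$$Q_{l,n}=\sum_{|J|=l}g(J)=[y^{n+1}]\,\phi^{l+1}.$$

Finally, $H^p(r)$ is the Hardy space of the disc $|w|<r$. A series $\sum f_nw^n$ lies in $H^2(r)$ if and only if $\sum|f_n|^2r^{2n}<\infty$. A function $f$ holomorphic on the disc lies in $H^{2m}(r)$ if and only if $f^m\in H^2(r)$.

## 3 Illustrative example

Take DNA with $K=I$, so that $\sigma=4$. An affine kernel needs $\mu\ge\log2$ to have discrete masses, so every extra letter in a gap must at least halve its weight.

Now let $g(\ell)=4^{-\ell}C_\ell$, where $C_\ell$ is the Catalan number. This weight decays only like $\ell^{-3/2}$. The features of the kernel are the weighted subsequence counts $u_V(X)=\sum_{J:X_J=V}g(J)$. If $|X|=n\ge1$, the Catalan recurrence gives
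$$\sum_{b\in\mathcal B}u_b(X)=\sum_{i+j=n-1}g(i)g(j)=4g(n)=4u_\emptyset(X).$$
Hence
$$\delta_\emptyset=u_\emptyset-\tfrac14\sum_bu_b .$$
For an affine kernel, the corresponding expansion is an infinite series, and the threshold marks where it diverges. Here the expansion stops. We will see that it stops for every $\delta_X$, so this kernel has discrete masses whatever $K$ is.

## 4 Related work

### 4.1 Discrete masses

Alignment kernels are due to Haussler (1999). Jorgensen and Tian (2015) developed the theory of discrete masses and showed that the binomial kernel, a one-letter alignment kernel, lacks them.

The closest work is AWM, who settle the affine case. We borrow two of their ideas: splitting off one distinguished direction in letter space, and inverting a Riordan array (Shapiro et al., 1991). They perform the inversion for one letter and the affine weight. We perform it on the whole of sequence space, for any weight. We know of no earlier result on discrete masses for non-affine penalties.

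### 4.2 Gap penalties and random alignments

Benner et al. (1993) fitted protein gap lengths by a Zipf law with exponent near $1.7$, and Cartwright (2006) studied the log-affine penalties of Section 7.2. Chan (2005) showed that a summability test on the gap weights governs the growth of optimal local alignment scores. Our $\tau$ plays a similar role for kernels.

The free energy in Proposition 6 is that of the homogeneous pinning model (Giacomin, 2007). Jeong and Pernice (2026) proved strict separations between free energies of random subsequence counts. Proposition 7 is a separation of the same kind for self-alignments, and its proof also exploits local fluctuations in letter composition. The passage from branch points to power laws is classical (Flajolet and Sedgewick, 2009).

## 5 Discrete masses for an arbitrary gap penalty

### 5.1 Inverting the feature map

Identify a function $a:S\to\mathbb R$ with the formal series $\sum_Va(V)\,V$ in noncommuting letters, and define
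$$\|a\|^2=\sum_{n\ge0}\ \sum_{|V|=|W|=n}a(V)\,a(W)\prod_{i=1}^n(K^{-1})_{V_iW_i}.$$
Let $z=\sum_{b\in\mathcal B}b$. Then $z^n$ is the sum of all sequences of length $n$, and $\|z^n\|^2=\sigma^n$. Therefore
$$\|f(z)\|<\infty\iff f\in H^2(\sqrt\sigma).\tag{1}$$

**Proposition 2 (Explicit delta functions).** *Let $G=\psi(z)/z$, and for $X=b_1\cdots b_L$ let*
$$a^X=G\,b_1\,G\,b_2\cdots G\,b_L\,G .$$
*Then $\delta_X\in\mathcal H_k$ if and only if $\|a^X\|<\infty$, and in that case $\|\delta_X\|_k=\|a^X\|$.*

*Proof.* Define $(Ta)(X)=\sum_Jg(J)\,a(X_J)$. This is $a(X)$ plus terms involving shorter sequences, so $T$ is injective on all formal series.

Let $\mathcal F$ be the Hilbert space of series of finite norm. The functionals $a\mapsto a(V)$ and $a\mapsto a(W)$ on $\mathcal F$ have inner product $\prod_iK_{V_iW_i}$ if $|V|=|W|$, and $0$ otherwise. So $a\mapsto(Ta)(X)$ and $a\mapsto(Ta)(Y)$ have inner product $k(X,Y)$. Hence $T$ is an isometry from $\mathcal F$ onto $\mathcal H_k$.

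It remains to check that $Ta^X=\delta_X$. With $A=\phi(z)/z$, the definition of $T$ reads
$$T(b_1\cdots b_l)=A\,b_1\,A\cdots b_l\,A.$$
Thus $Ta=A\,\Theta(a)$, where $\Theta$ is the substitution homomorphism $b\mapsto bA$. Now $\Theta(z)=\phi(z)$, so $\Theta(G)=\psi(\phi(z))/\phi(z)=A^{-1}$. Every $A$ therefore cancels in $Ta^X$, leaving $b_1\cdots b_L$, which is the series of $\delta_X$. ∎

### 5.2 The criterion

**Theorem 3 (Discrete masses and Hardy spaces).** *For the global or local alignment kernel, $\delta_X\in\mathcal H_k$ for all $|X|\le L$ if and only if $\psi\in H^{2L+2}(\sqrt\sigma)$. Hence $k$ has discrete masses if and only if $\psi\in H^p(\sqrt\sigma)$ for all $p<\infty$.*

*Proof.* The local case is in Appendix A.

For necessity, note that $\sum_{|X|=l}a^X=\psi(z)^{l+1}/z$. By (1), the case $l=0$ makes $\psi$ holomorphic on the disc, and the case $l=L$ gives $\psi^{L+1}\in H^2(\sqrt\sigma)$.

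For sufficiency, write each letter as $b=c_bz+b^\perp$ with $b^\perp$ orthogonal to $z$. Then $a^X$ is a finite linear combination of products
$$f_0(z)\,b_1^\perp\,f_1(z)\cdots b_j^\perp\,f_j(z),$$
where each $f_i(z)$ equals $\psi(z)^{n+1}/z$ for some $n\le L$. The terms $z^{\ell_0}b_1^\perp\cdots b_j^\perp z^{\ell_j}$ with different exponent vectors are orthogonal: either their degrees differ, or some position pairs a $z$ with a $b^\perp$. So the product has norm $\prod_i\|b_i^\perp\|\prod_i\|f_i(z)\|$, which is finite by (1). ∎

Multiplying $g(\ell)$ by $e^{-\mu\ell}$ replaces $\psi(w)$ by $e^\mu\psi(e^{-\mu}w)$. We may therefore compute $\psi$ at $\mu=0$ and apply the criterion at the radius
$$r=e^{-\mu}\sqrt\sigma .$$

**Example 4 (Affine penalties).** Put $\xi=1-e^{-\Delta\mu}$, so that $\phi=y(1-\xi y)/(1-y)$. If $\xi=0$, then $\psi=w/(1+w)$ and the condition is $r<1$. If $0<\xi<1$, then
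$$\psi(w)=\frac{1+w-\sqrt{(1+w)^2-4\xi w}}{2\xi}.$$
This is bounded on the unit disc and has two branch points on its boundary, so the condition is $r\le1$. We recover AWM's theorem.

**Example 5 (Power-law penalties).** For $\gamma<2$ let
$$g_\gamma(\ell)=\prod_{j=2}^{\ell+1}\Big(1-\frac\gamma j\Big)\sim\frac{\ell^{-\gamma}}{\Gamma(2-\gamma)}.$$
With $\alpha=\gamma-1$, the binomial theorem gives
$$\phi(y)=\frac{1-(1-y)^\alpha}{\alpha},\qquad\psi(w)=1-(1-\alpha w)^{1/\alpha}.$$
So the weight $e^{-\mu\ell}g_\gamma(\ell)$ has its threshold at $2\mu=\log\sigma+2\log|\gamma-1|$, with two exceptions in which there is no threshold.

- If $\gamma=1$, the penalty is $\mu\ell+\log(1+\ell)$. Then $\phi=-\log(1-y)$, and $\psi=1-e^{-w}$ is entire.
- If $\gamma=1+1/m$ for an integer $m\ge2$, then $\psi=1-(1-w/m)^m$ is a polynomial, and each $\delta_X$ is a finite combination of features. Section 3 is the case $m=2$.

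These kernels are tractable. Let $M(i,j)$ be the total weight of partial alignments ending with a match of $X_i$ to $Y_j$, with $M(0,0)=1$ and $M=0$ elsewhere on the axes. Then
$$N(i,j)=\sum_{i'<i}g(i-i'-1)M(i',j),\qquad M(i,j)=K_{X_iY_j}\sum_{j'<j}g(j-j'-1)N(i,j'),$$
and $k(X,Y)=\sum_{j\le|Y|}g(|Y|-j)\,N(|X|+1,j)$. The cost is cubic in the sequence length, as it is for AWM's mixtures.

## 6 Heavy tails

In this section $|\mathcal B|\ge2$. Call $k$ *thin-tailed* if, for some $c>0$ and all large $n$,
$$\min_{|X|=|Y|=n}|\hat k(X,Y)|\le e^{-cn}.$$
AWM's exponential Hamming kernel is thin-tailed, and their inverse multiquadric Hamming kernel is not. We will compare $\sqrt\sigma$ with $\tau$. On one side of this comparison tails are thin. On the other, discrete masses force a power law.

### 6.1 Diagonal dominance

**Proposition 6 (Thin tails).** *If $\sqrt\sigma\le\tau$, then $k$ is thin-tailed.*

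*Proof.* By Cauchy–Schwarz, $1=(e_b^T\mathbf 1)^2\le K_{bb}\,\sigma$, with equality only if $e_b$ is proportional to $K^{-1}\mathbf 1$. So some letter $b$ has $K_{bb}>\sigma^{-1}\ge\tau^{-2}$. Let $b'$ be any other letter.

For $s>0$ put $v_n(s)=[y^n](1-s\phi)^{-1}$. Then $v_1>0$ and $v_{n+n'}\ge v_nv_{n'}$. By Fekete's lemma and the root test,
$$F(x):=\lim_n\frac1n\log v_n(e^x)=-\log\sup\{0\le y<R:e^x\phi(y)<1\}.$$
The first expression shows that $F$ is convex. The second shows that $F$ is constant where $e^x\tau\le1$ and strictly increasing from there on.

Since $\sum_ls^lQ_{l,n}=v_{n+1}(s)/s$, and this sum has $n+1$ nonnegative terms,
$$\frac1n\log\sum_le^{2xl}Q_{l,n}^2\to2F(x).$$
Let $x_1=\frac12\log K_{bb}$, $x_2=\frac12\log K_{b'b'}$ and $\bar x=(x_1+x_2)/2$. By strict positive definiteness there is $x<\bar x$ with $|K_{bb'}|\le e^{2x}$. Since $k(b^n,b'^n)=\sum_lK_{bb'}^lQ_{l,n}^2$, and likewise on the diagonal,
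$$\limsup_n\frac1n\log|\hat k(b^n,b'^n)|\le2F(x)-F(x_1)-F(x_2).$$
If $e^{\bar x}\tau>1$, the right side is negative because $F(x)<F(\bar x)$ and $F$ is convex. Otherwise it is negative because $F(x)=\min F<F(x_1)$. ∎

Off the boundary $\sqrt\sigma=\tau$, and for standard letter kernels, the decay affects typical pairs as well.

**Proposition 7 (Random sequences are exponentially dissimilar).** *Suppose $\sqrt\sigma<\tau$, $K$ has nonnegative entries, and $p=K^{-1}\mathbf 1/\sigma$ has positive entries. If $X,Y\in\mathcal B^n$ have independent letters with law $p$, then $\mathbb E\,\hat k(X,Y)\le Ce^{-cn}$ for some $c,C>0$.*

The proof is in Appendix B. When $K$ has constant row sums, $p$ is uniform. Affine penalties have $\tau=\infty$, so tuning $\mu$ and $\Delta\mu$ can change the rate of diagonal dominance but cannot remove it.

### 6.2 A quantized Zipf law

When $\tau<\infty$, removing the exponential factor from $g$ leaves a probability distribution on gap lengths,
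$$\pi(\ell)=g(\ell)R^{\ell+1}/\tau .$$

**Lemma 8 (Quantization).** *If $\psi$ is holomorphic on a disc $|w|<r$ with $r>\tau$, then for some $c>0$ and some integer $m\ge2$,*
$$\sum_{\ell\ge n}\pi(\ell)\sim c\,n^{-1/m}.\tag{2}$$

*Proof.* The function $\phi$ is continuous on $|y|\le R$ and bounded there by $\tau$. So $\psi(\phi(y))=y$ on this closed disc, and $\psi(\tau)=R$. Let $m$ be the order of the zero of $\psi-R$ at $\tau$.

If $m=1$, the local inverse of $\psi$ continues $\phi$ analytically through $R$. This contradicts Pringsheim's theorem, which says that a series with nonnegative coefficients is singular at its radius of convergence. So $m\ge2$, and $R-y\sim c_1(\tau-\phi(y))^m$ as $y\uparrow R$, with $c_1>0$. Hence, as $x\uparrow1$,
$$\sum_{n\ge0}x^n\sum_{\ell\ge n}\pi(\ell)=\frac{1-\phi(Rx)/\tau}{1-x}\sim c_2(1-x)^{-(1-1/m)}.$$
Karamata's theorem (Feller, 1971, XIII.5) states that if $q_n\ge0$ is monotone and $\sum q_nx^n\sim(1-x)^{-\rho}$ with $\rho>0$, then $q_n\sim n^{\rho-1}/\Gamma(\rho)$. This gives (2). ∎

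**Theorem 9 (Discrete masses and heavy tails force a Zipf law).** *If an alignment kernel has discrete masses and is not thin-tailed, then $\tau<\infty$ and (2) holds for an integer $m\ge2$.*

*Every such $m$ occurs. If $g=g_{1+1/m}$ and the entries of $K$ lie in $[0,m^{-2}]$, then $k$ has discrete masses and, for all $X,Y$,*
$$\hat k(X,Y)\ge c_m\big((1+|X|)(1+|Y|)\big)^{-1-1/m},\qquad c_m>0.$$

*Proof.* Proposition 6 gives $\sqrt\sigma>\tau$, and Theorem 3 makes $\psi$ holomorphic on $|w|<\sqrt\sigma$. Apply Lemma 8.

For the second part, Example 5 gives discrete masses and $\phi(1)=m$. So $v_n(1/m)$ is the probability that a random walk with step generating function $\phi/m$ visits $n$. For $|X|=n$ it follows that
$$k(X,X)\le\Big(\sum_lm^{-l}Q_{l,n}\Big)^2=m^2v_{n+1}(1/m)^2\le m^2.$$
The term $l=0$ in Definition 1 gives $k(X,Y)\ge g(|X|)\,g(|Y|)$. ∎

Condition (2) is the summed form of $\pi(\ell)\propto\ell^{-1-1/m}$. The largest admissible exponent is thus $3/2$. At the empirical exponent $1.7$, every alignment kernel with discrete masses is thin-tailed.

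## 7 Removing the threshold

### 7.1 Threshold-free penalties

Call $g$ *threshold-free* if its kernel has discrete masses for every $K$. By Theorem 3 this means that $\psi$ is entire, so the property does not depend on $\mu$.

If $\phi$ is rational and $\psi$ is entire, then $\phi(\psi(w))=w$ on all of $\mathbb C$. Then $\psi$ is injective, hence linear, and so $\phi(y)=y$, which forbids gaps altogether. Thus every eventually affine penalty has a threshold, as does every gap weight that is a finite mixture of geometric ones. Nevertheless, threshold-free penalties are plentiful.

Call a gap weight $\tilde g$ an *$\epsilon$-perturbation* of $g$ if $|\log\tilde g(\ell)-\log g(\ell)|\le\epsilon$ for all $\ell$. Let $\Pi=\{\operatorname{Re}y<1\}$.

**Lemma 10 (Clearing singularities).** *Suppose $R=1$ and $g(\ell)\ge c(1+\ell)^{-j}$ for some $c>0$ and integer $j\ge1$. Suppose $\phi$ extends to an injective holomorphic function on $\Pi$, with $\phi(y)\to\tau$ as $y\to1$ in $\Pi$. Then for every $\epsilon>0$ there is an $\epsilon$-perturbation whose inverse series $\tilde\psi$ is*

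1. *entire, if $\tau=\infty$;*
2. *holomorphic except at one point within $\epsilon$ of $\tau$, if $\tau<\infty$;*
3. *a polynomial, if $\tau<\infty$ and some function holomorphic near $\tau$ sends $\phi(y)$ to $y$ for all $y\in\Pi$ near $1$.*

The proof is in Appendix C.

**Theorem 11 (Exponents of threshold-free penalties).** *There is a threshold-free gap weight with $g(\ell)=\ell^{-\gamma+o(1)}$ if and only if*
$$\gamma\in[-1,1]\cup\{\tfrac32,\tfrac43,\tfrac54,\dots\}.$$

*Proof.* If $\psi$ is entire, then $\psi\circ\phi$ is the identity on the unit disc, so $\phi$ is injective there. By Littlewood's theorem, the $n$th coefficient of such a function is at most $en$ (Duren, 1983, Chapter 2). So $\gamma\ge-1$. If $\gamma>1$, then $\tau<\infty$ and $\sum_{\ell\ge n}\pi(\ell)=n^{1-\gamma+o(1)}$, so Lemma 8 gives $\gamma=1+1/m$.

Conversely, Example 5 covers $\gamma=1$ and $\gamma=1+1/m$. For $-1\le\gamma<1$, the function $(1-y)^{\gamma-1}$ is injective on $\Pi$ and tends to infinity at $1$. So Lemma 10(1) applies to $g_\gamma$. ∎

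### 7.2 Stable thresholds

Gap penalties are estimated from data, so one would like a guarantee that survives small errors in them. Consider the log-affine penalty
$$\Delta\mu+\mu\ell+\gamma\log(1+\ell)\quad(\ell\ge1),\qquad\Delta\mu,\gamma\in[0,\infty).$$
Let $\xi=1-e^{-\Delta\mu}$, and let $\eta$ and $\zeta$ be the Dirichlet eta and Riemann zeta functions. Define
$$r_-=\xi+(1-\xi)\,\eta(\gamma),\qquad r_+=\begin{cases}\infty&\text{if }\gamma\le1\text{ or }\gamma\in\{\frac32,\frac43,\dots\},\\ \xi+(1-\xi)\,\zeta(\gamma)&\text{otherwise.}\end{cases}$$

**Theorem 12 (Stable and unstable regimes).** *Let $r=e^{-\mu}\sqrt\sigma$.*

1. *If $r<r_-$, then for small $\epsilon$ every $\epsilon$-perturbation gives discrete masses.*
2. *If $r_-<r<r_+$, then for every $\epsilon>0$ some $\epsilon$-perturbations give discrete masses and others do not.*
3. *If $r>r_+$, then for small $\epsilon$ no $\epsilon$-perturbation gives discrete masses.*

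*When $r_+=\infty$, threshold-free $\epsilon$-perturbations exist for every $\epsilon>0$.*

The proof is in Appendix D. For affine penalties, $r_-=1-\frac12e^{-\Delta\mu}$ and $r_+=\infty$. AWM's threshold $r=1$ therefore lies strictly inside the unstable regime. The stable version of their condition involves the gap opening penalty:
$$2\mu>\log\sigma-2\log\big(1-\tfrac12e^{-\Delta\mu}\big).$$

## 8 Discussion

The threshold for discrete masses can be avoided by changing the gap penalty. A practitioner who uses $\mu\ell+\log(1+\ell)$, or the Catalan weights, may optimize $\mu$ and $K$ freely without losing the guarantee. Heavy tails are more demanding, and confine the penalty to a discrete series of Zipf laws.

Our results are theoretical, and three limitations deserve mention. First, the heavy tails in Theorem 9 come from alignments with few matches, and we have not tested whether these kernels predict well. Second, Section 6 concerns single global alignment kernels, and does not constrain mixtures or local kernels. Third, a small perturbation restores discrete masses only at a large norm. If the original kernel lacks $\delta_X$, then Proposition 2 and Fatou's lemma show that the perturbed norm of $\delta_X$ diverges as $\epsilon\to0$. On finite data, the norms computed in Proposition 2 are likely to matter more than their mere finiteness.

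## Appendix A. Local alignment kernels

We prove Theorem 3 for the local kernel. The first two paragraphs of the proof of Proposition 2 apply unchanged, with $T$ replaced by its local version $T_\theta$. Put $U=(1-\theta z)^{-1}$. Then $T_\theta1=U$, and $T_\theta a=U\,\Theta(a)\,A^{-1}U$ whenever $a$ has no constant term.

Let $P=1-\theta\psi(z)$, so that $\Theta(P)=U^{-1}$. The preimages of the delta functions are
$$a^\emptyset=1-\theta zP,\qquad a^X=P\,b_1\,G\,b_2\cdots G\,b_L\,P\quad(L\ge1).$$
Indeed $T_\theta a^\emptyset=U-\theta zU=1$, and $\Theta(a^X)=U^{-1}b_1\cdots b_L\,AU^{-1}$.

For sufficiency, expand the letters as in Section 5.2. Each $f_i(z)$ is now $z^{-1}$, $1$ or $z$ times a polynomial in $\psi(z)$ of degree at most $L+1$, so it has finite norm.

For necessity, $\|a^\emptyset\|<\infty$ gives $\psi\in H^2(\sqrt\sigma)$. For $l\ge1$ we have $\sum_{|X|=l}a^X=z\,\psi^{l-1}(1-\theta\psi)^2$. Since $\theta\ne0$, induction on $l$ gives $\psi^{l+1}\in H^2(\sqrt\sigma)$ for all $l\le L$. ∎

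## Appendix B. Random sequences

We prove Proposition 7. Choose $y_*\in(0,R)$ with $\phi(y_*)=\sqrt\sigma$. Let $W_1,W_2,\dots$ be the random walk from $0$ whose steps equal $\ell+1$ with probability $g(\ell)y_*^{\ell+1}/\sqrt\sigma$. The steps have an exponential moment, because $y_*<R$. We have
$$\sigma^{-l}Q_{l,n}^2=\sigma\,y_*^{-2n-2}\,\mathbb P(W_{l+1}=n+1)^2.\tag{3}$$
Since $p^TKp=1/\sigma$, and the events in (3) are disjoint for different $l$,
$$\mathbb E\,k(X,Y)=\sum_l\sigma^{-l}Q_{l,n}^2\le\sigma\,y_*^{-2n-2}.\tag{4}$$
We show that $k(X,X)$ typically exceeds this by an exponential factor.

*Step 1: a test function.* Fix a large $l$. By Markov's inequality and the pigeonhole principle, some $n$ has $\mathbb P(W_{l+1}=n+1)\ge c/l$. Write $\mathbb P'$ and $\mathbb E'$ for conditioning on this event. Under $\mathbb P'$, the set $J=\{W_1,\dots,W_l\}$ has law $g(J)/Q_{l,n}$.

Fix a nonzero $h:\mathcal B\to[-1,1]$ with $\sum_bp_bh(b)=0$. As a series of degree one, $h$ is orthogonal to $z$. For $X\in\mathcal B^n$ and $0<\epsilon\le\frac12$, set
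$$t_i=\mathbb E'\,h(X_{W_i}),\qquad a=(z+\epsilon t_1h)\cdots(z+\epsilon t_lh).$$
Then $\|a\|^2\le\sigma^l\exp(C\epsilon^2\sum_it_i^2)$ with $C=\|h\|^2/\sigma$. By Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
$$(Ta)(X)=Q_{l,n}\,\mathbb E'\prod_i\big(1+\epsilon t_ih(X_{W_i})\big)\ge Q_{l,n}\exp\Big((\epsilon-\epsilon^2)\sum_it_i^2\Big).$$
The reproducing property gives $k(X,X)\ge(Ta)(X)^2/\|a\|^2$. So for a small $\epsilon$ independent of $l$,
$$k(X,X)\ge\sigma^{-l}Q_{l,n}^2\exp\Big(\epsilon\sum_it_i^2\Big).\tag{5}$$

*Step 2: the gain on one block.* Averaging over $X$ gives
$$\mathbb E\,t_i^2=\operatorname{Var}_p(h)\sum_j\mathbb P'(W_i=j)^2.$$
By Bernstein's inequality, $\mathbb P(|W_i-\mathbb EW_i|>l^{2/3})\le2e^{-cl^{1/3}}$ for $i\le l$. The conditioning event has probability at least $c/l$. So for large $l$, under $\mathbb P'$, each $W_i$ has at least half its mass on at most $2l^{2/3}+1$ integers. Cauchy–Schwarz gives $\mathbb E\,t_i^2\ge cl^{-2/3}$. With $\kappa=\min_bK_{bb}$, equations (3) and (5) yield
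$$\mathbb E\log\big[\kappa\,y_*^{2n+2}\,k(X,X)\big]\ge c\,l^{1/3}-2\log l-C.$$
Fix $l$, and with it $n$, so that the right side is positive.

*Step 3: concatenation.* Keeping only the alignments that match the displayed letter $b$ to itself gives
$$k(XbX',XbX')\ge\kappa\,k(X,X)\,k(X',X').$$
Cut a random $X\in\mathcal B^N$ into blocks of length $n$, each followed by one letter, and a remainder of bounded length. Then $\log[y_*^{2N}k(X,X)]$ is at least a constant plus a sum of $\lfloor N/(n+1)\rfloor$ bounded i.i.d. variables with positive mean. By Hoeffding's inequality, $k(X,X)\ge e^{cN}y_*^{-2N}$ outside an event of probability $Ce^{-cN}$. The same holds for $Y$. Using $0\le\hat k\le1$ and (4) at length $N$,
$$\mathbb E\,\hat k(X,Y)\le2Ce^{-cN}+\sigma y_*^{-2}e^{-cN}.\qquad∎$$

## Appendix C. Clearing singularities

We prove Lemma 10, using two approximation theorems (Gaier, 1987, Chapters III and IV). Let $f$ be continuous on a closed set $E\subset\mathbb C$ and holomorphic in its interior.

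- *Mergelyan:* if $E$ is compact with connected complement, then $f$ is a uniform limit on $E$ of polynomials.
- *Arakelian:* if the complement of $E$ in the Riemann sphere is connected and locally connected at $\infty$, then $f$ is a uniform limit on $E$ of entire functions.

Let $D_a=\{|y-1+a|<a\}$. These discs are tangent to one another at $1$, and $D_1$ is the unit disc. Put $N=2j+6$. Constants below do not depend on $\epsilon$, so it suffices to build an $O(\epsilon)$-perturbation.

*Step 1: approximating the inverse.* Since $\phi$ is injective and commutes with conjugation, it is real only on $(-\infty,1)$, where it increases to $\tau$. So it omits $\tau$, and extends to a homeomorphism from $\overline D_2$ onto a closed Jordan domain in the sphere. Let $E=\phi(\overline D_2\setminus\{1\})$, and write $\psi$ for $\phi^{-1}$ on $E$. We claim there is a function $\Psi$, holomorphic on the sphere minus $\tau$, with
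$$|\Psi-\psi|\le\epsilon\,|1-\psi|^N\quad\text{on }E.\tag{6}$$

The complement of $E$ is an open Jordan domain together with its boundary point $\tau$. By the Schoenflies theorem it is connected and locally connected. So Arakelian's theorem applies after a Möbius map sending $\tau$ to $\infty$. We apply it twice, as is standard. Choose $h$ with $|h-N\log(1-\psi)|\le1$ on $E$, and then $f$ with $|f-\psi e^{-h}|\le\epsilon/e$ on $E$. Then $\Psi=fe^h$ satisfies (6).

In case (3), $1-\psi$ vanishes on the compact set $\overline E$ only at $\tau$, to some finite order $m$. So $|w-\tau|^m\le C|1-\psi(w)|$ on $\overline E$. Let $P$ be the Taylor polynomial of $\psi$ at $\tau$ of degree $mN-1$. Applying Mergelyan's theorem to $(\psi-P)/(w-\tau)^{mN}$ gives a polynomial $\Psi$ satisfying (6).

In every case, averaging $\Psi(w)$ with $\overline{\Psi(\bar w)}$ makes $\Psi$ commute with conjugation and preserves (6).

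*Step 2: inverting the approximation.* We have $y\in D_a$ exactly when $|1-y|^2<2a\operatorname{Re}(1-y)$. Hence, for $a<b\le2$, there is $c>0$ such that for every $y\in D_a$ the closed disc $B_y$ of radius $c|1-y|^2$ about $y$ lies in $D_b$. Taking $c\le\frac18$ also gives $\frac12\le|1-x|/|1-y|\le\frac32$ for $x\in B_y$.

By (6), $|\Psi(\phi(x))-x|\le\epsilon|1-x|^N$ on $D_2$. Let $y\in D_{3/2}$. For small $\epsilon$, uniformly in $y$, Rouché's theorem gives a unique and simple solution $x=\chi(y)\in B_y$ of $\Psi(\phi(x))=y$. The function $\chi$ is holomorphic, commutes with conjugation, and satisfies $|\chi(y)-y|\le C\epsilon|1-y|^N$.

*Step 3: the coefficients.* Koebe's distortion theorem says that an injective holomorphic function on the unit disc has derivative $O((1-|t|)^{-3})$ (Duren, 1983, Chapter 2). Applied to $t\mapsto\phi(2t/(1+t))$, it gives
$$|\phi'(x)|\le C\big(\operatorname{Re}(1-x)\big)^{-3}\le C'|1-x|^{-6}\quad\text{on }D_2.$$
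So $|\phi(\chi(y))-\phi(y)|\le C\epsilon|1-y|^{2j}$ on $D_{3/2}$. By Cauchy's estimate on discs $B_y\subset D_{3/2}$, this difference and its $j$th derivative are $O(\epsilon)$ on $D_1$. Its $n$th Taylor coefficient is therefore real and $O(\epsilon(1+n)^{-j})$.

Let $c_0=O(\epsilon)$ and $c_1=1+O(\epsilon)$ be the first two coefficients of $\phi\circ\chi$, and put $\tilde\phi=(\phi\circ\chi-c_0)/c_1$. By the lower bound on $g$, this is the series of an $O(\epsilon)$-perturbation. Its inverse is $\tilde\psi(w)=\Psi(c_0+c_1w)$, which has the stated form. ∎

## Appendix D. Log-affine penalties

We prove Theorem 12. Set $\mu=0$ and work at radius $r$. Then
$$\phi(y)=\xi y+(1-\xi)\operatorname{Li}_\gamma(y)=\int_{[0,1]}\frac{y}{1-sy}\,d\nu(s).$$
Here $\nu=\xi\delta_0+(1-\xi)\nu_\gamma$, where $\nu_0=\delta_1$ and, for $\gamma>0$, $\nu_\gamma$ has density $(-\log s)^{\gamma-1}/\Gamma(\gamma)$. The integral extends $\phi$ to $\Pi$, and $r_-=-\phi(-1)$.

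*Discrete masses persist when $r<r_-$.* For $|y|<1$ we have $\operatorname{Re}(1-sy)^{-1}\ge(1+s|y|)^{-1}$, so $|\phi(y)|\ge-\phi(-|y|)$. Choose $x<1$ and $r'$ with $r<r'<-\phi(-x)$. Any $\epsilon$-perturbation satisfies $|\tilde\phi-\phi|\le(e^\epsilon-1)\phi(x)$ on $|y|=x$. For small $\epsilon$, Rouché's theorem shows that $\tilde\phi$ takes each value $|w|<r'$ exactly once in $|y|<x$. So $\tilde\psi$ is holomorphic and bounded on $|w|<r'$, and Theorem 3 applies.

*They can be destroyed when $r>r_-$.* Take an integer $j\ge\max(\gamma,1)$ and set
$$\tilde\phi(y)=\phi(y)+\epsilon y^2(1+y)^{j+1/2}.$$
The added coefficients are $O(\epsilon n^{-j-3/2})$, so this is an $O(\epsilon)$-perturbation. For small $\epsilon$ it maps $[-1,0]$ into $(-r,r)$. Suppose $\tilde\psi$ were holomorphic on $|w|<r$. Then $\tilde\psi(\tilde\phi(y))=y$ on $[-1,0]$. As $\tilde\phi$ is continuously differentiable there, $\tilde\psi'(\tilde\phi(-1))\ne0$, so $\tilde\phi$ would continue analytically through $-1$. This is false, since $\phi$ does and $(1+y)^{j+1/2}$ does not.

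*They can be created when $r<r_+$.* We check the hypotheses of Lemma 10. For distinct $y_1,y_2\in\Pi$,
$$\frac{\phi(y_1)-\phi(y_2)}{y_1-y_2}=\int\frac{d\nu(s)}{(1-sy_1)(1-sy_2)}.$$
The argument of each factor $1-sy_i$ ranges over an interval of length less than $\pi/2$. So the integrand stays in a sector of opening less than $\pi$, the integral is nonzero, and $\phi$ is injective. (This is a classical argument; see Thale, 1956.)

For $\gamma>1$, dominated convergence with $|1-sy|\ge1-s$ gives $\phi(y)\to\tau=\xi+(1-\xi)\zeta(\gamma)$ as $y\to1$ in $\Pi$. For $\gamma\le1$ we have $\phi(y)\to\infty$. This follows from $\operatorname{Li}_1(y)=-\log(1-y)$ and from the expansion
$$\operatorname{Li}_\gamma(e^{-u})=\Gamma(1-\gamma)\,u^{\gamma-1}+(\text{a function holomorphic at }u=0),$$
valid when $\gamma$ is not a positive integer (Flajolet and Sedgewick, 2009, VI.8).

For $\gamma=1+1/m$, the same expansion shows that $\phi(e^{-u})$ is a holomorphic function of $v=u^{1/m}$ with nonzero derivative at $v=0$. So $y=e^{-v^m}$ is a holomorphic function of $\phi(y)$ near $\tau$, and case (3) of the lemma applies.

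When $r_+=\infty$, cases (1) and (3) therefore give threshold-free perturbations. Otherwise $r<r_+=\tau$, and case (2) gives a perturbation with $\tilde\psi$ holomorphic on a neighbourhood of $|w|\le r$.

*They cannot be created when $r>r_+$.* For small $\epsilon$, any $\epsilon$-perturbation has radius of convergence $1$ and $\tilde\tau\le e^\epsilon r_+<r$. Its gap length distribution has tail of order $n^{1-\gamma}$. Discrete masses would force $\gamma=1+1/m$ by Theorem 3 and Lemma 8, which contradicts $r_+<\infty$. ∎
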